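# On conditional independence and additivity of divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of conditional independence constraints defines a family of positive distributions on every product of finite state spaces. Suppose that all these families are connected smooth manifolds, or that maximum likelihood estimates in them are unique for all positive data. It is shown that the information divergence from the families is then additive over independent copies if and only if the constraints define the Markov model of a chain graph, in the sense of Lauritzen, Wermuth and Frydenberg. Neither a graph nor an ordering of the variables enters the hypothesis. Under the same assumptions, additivity singles out Goodman's recursive models among all models given by hierarchical log-linear constraints on arbitrary marginals.

*Keywords:* conditional independence, chain graphs, marginal log-linear models, information divergence, maximum likelihood, interaction spaces.

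## 1. Main result

Let $N$ be a finite set of variables. A *state space* $X$ is a product of nonempty finite sets $X_i$, $i\in N$, some of which may be singletons. The marginal of a function $\nu$ on $X$, obtained by summing over the coordinates outside $I\subseteq N$, is written $\nu_I$. Probability measures (pm's) are positive unless stated otherwise, and $U$ is the uniform pm on whichever state space is considered.

A *constraint* is a nonempty family $\mathcal A$ of subsets of $N$ that is closed under taking subsets. Its union $A$ is its *margin*. A pm $P$ satisfies $\mathcal A$ if $P_A$ is a product of functions of $x_I$, $I\in\mathcal A$. The conditional independence (*CI*-) constraint $(ij|K)$ is the case where $\mathcal A$ consists of the subsets of $\{i\}\cup K$ and of $\{j\}\cup K$. A *system* $\mathcal L$ is a set of constraints, and $\mathcal P_{\mathcal L}(X)$ is the family of pm's on $X$ that satisfy all of them. Two systems are *equivalent* if their families agree on every state space.

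The divergence of a pm $Q$ on $X$ from the family is
$$D_{\mathcal L}(Q)=\min_{P\in\mathcal P_{\mathcal L}(X)}D(Q\|P),\qquad D(Q\|P)=\sum_{x}Q(x)\ln\frac{Q(x)}{P(x)} .$$
The minimum is attained, because the family is closed in the open simplex and $D(Q\|\cdot)$ has compact sublevel sets there. A minimizer is a *maximum likelihood estimate* (MLE) for $Q$. It is denoted by $\widehat Q$ when unique.

For state spaces $X,Y$ let $XY$ be the state space with the coordinates $X_i\times Y_i$. Functions $\mu$ on $X$ and $\nu$ on $Y$ have the product $\mu\otimes\nu$ on $XY$. Thus $Q\otimes Q$ describes two independent observations from $Q$, with each variable recording both of its values.

A *chain graph* is given by a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_m=N$ and a graph on $N$. Edges inside a block $A_k\setminus A_{k-1}$ are undirected, and the other edges point to the later block. The *system of the chain graph* consists of the *CI*-constraints $(ij|A_k\setminus\{i,j\})$, where $i,j$ are nonadjacent and $k$ is the least index with $i,j\in A_k$. For positive pm's this system is equivalent to the other Lauritzen–Wermuth–Frydenberg Markov properties [9, 12], see [11, Section 3.2.3]. Undirected graphs and acyclic directed graphs are special cases.

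**Theorem 1.** *For a system $\mathcal L$ of CI-constraints the following are equivalent.*

(i) *$\mathcal L$ is equivalent to the system of a chain graph.*

(ii) *On every state space, each pm $Q$ has exactly one MLE, and $\widehat{Q\otimes Q}=\widehat Q\otimes\widehat Q$.*

(iii) *On every state space $X$, the family $\mathcal P_{\mathcal L}(X)$ is a connected $C^1$ submanifold of the simplex, and $D_{\mathcal L}(Q\otimes Q)=2D_{\mathcal L}(Q)$ for all $Q$ in some neighbourhood of $U$.*

*If they hold, then $D_{\mathcal L}(Q\otimes R)=D_{\mathcal L}(Q)+D_{\mathcal L}(R)$ for all pm's $Q,R$.*

Condition (ii) says that the fit is well defined and does not change when observations are processed two at a time. Matúš [13] characterized the undirected Markov models, without reference to graphs, as the log-convex families given by *CI*-constraints. Theorem 1 is a characterization of this kind for all chain graph models.

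The restriction to *CI*-constraints can be removed. A system is *recursive* if it has the form $\{\mathcal A_1,\dots,\mathcal A_m\}$, where the margins form a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_m=N$ and $A_{k-1}\in\mathcal A_k$. Each block then follows a log-linear regression on the earlier ones. These are the modified path models of Goodman [10].

**Theorem 2.** *For an arbitrary system $\mathcal L$, each of the conditions* (ii) *and* (iii) *holds if and only if $\mathcal L$ is equivalent to a recursive system. In that case $D_{\mathcal L}$ is additive on all products.*

The divergence is always subadditive on products, by Lemma 1(a) below. This gives the following consequence.

**Corollary 1.** *Let all families of $\mathcal L$ be connected $C^1$ submanifolds, and let $\mathcal L$ be equivalent to no recursive system. Then on some state space there are pm's $Q$, arbitrarily close to $U$, with $\lim_n \frac1n D_{\mathcal L}(Q^{\otimes n})<D_{\mathcal L}(Q)$.*

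Section 2 collects facts on interaction spaces and recursive systems. Section 3 turns additivity into the statement that a product of normal vectors is normal. Section 4, the main part of the proof, derives an ordering of the variables from that statement. The theorems are proved in Section 5. Earlier work, examples and limitations are discussed in Section 6.

## 2. Interaction spaces and recursive systems

The space $\mathbb R^X$ carries the scalar product $\langle\nu,s\rangle=\sum_x\nu(x)s(x)$. Let $\mathcal V_I$ be the subspace of the functions of $x_I$. It is standard [5], [13, Section 2] that $\mathbb R^X$ is the orthogonal sum of interaction spaces $\mathcal U_L$, $L\subseteq N$, such that $\mathcal V_I=\bigoplus_{L\subseteq I}\mathcal U_L$. A function $\nu$ is orthogonal to $\mathcal V_I$ if and only if $\nu_I=0$. A pm $P$ satisfies $\mathcal A$ if and only if $\ln P_A$ lies in
$$\mathcal W_{\mathcal A}=\sum_{I\in\mathcal A}\mathcal V_I=\bigoplus_{L\in\mathcal A}\mathcal U_L .$$
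Marginals are multiplicative: $(\mu\otimes\nu)_I=\mu_I\otimes\nu_I$.

Let $S^L$ be the state space with the coordinates $\{-1,1\}$ in $L$ and singletons elsewhere. The product of the signs is denoted by $\chi_L$, and it belongs to $\mathcal U_L$. Braces around singletons are omitted in indices, so $\chi_L=\bigotimes_{v\in L}\chi_v$.

A constraint $\mathcal A$ *excludes* $L$ if $L\subseteq A$ and $L\notin\mathcal A$. Extending the notation of [13], let $\mathcal L^\diamond$ be the family of sets excluded by no constraint of $\mathcal L$. It contains $\emptyset$ and the singletons.

**Lemma 1.**

(a) *If $P\in\mathcal P_{\mathcal L}(X)$ and $P'\in\mathcal P_{\mathcal L}(Y)$, then $P\otimes P'\in\mathcal P_{\mathcal L}(XY)$.*

(b) *Let $\emptyset\ne L\in\mathcal L^\diamond$. For small $|\varepsilon|$ the following pm's satisfy $\mathcal L$:*
$$U\cdot(1+\varepsilon\theta)\quad(\theta\in\mathcal U_L),\qquad (P\otimes U)\cdot(1+\varepsilon\,\theta\otimes\chi_L)\quad(P\in\mathcal P_{\mathcal L}(X),\ \theta\in\mathcal V_L).$$

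(c) *If $L\notin\mathcal L^\diamond$ and $0<|\varepsilon|<1$, then $U\cdot(1+\varepsilon\chi_L)$ violates $\mathcal L$.*

*Proof.* Part (a) is immediate. In (b), the perturbation leaves the marginal to $A$ unchanged if $L\not\subseteq A$. If $L\subseteq A$, then $L\in\mathcal A$, and the marginal is multiplied by a function of the coordinates in $L$. For (c), observe that $\ln(1+\varepsilon\chi_L)=a+b\chi_L$ with $b\neq0$. □

Two systems are *locally equivalent* if on every state space their families coincide near $U$. By Lemma 1, such systems have the same family $\mathcal L^\diamond$.

**Lemma 2.** *The families of a recursive system are connected analytic submanifolds, closed in the open simplex. MLEs in them are unique, and $\widehat{Q\otimes R}=\widehat Q\otimes\widehat R$.*

*Proof.* Let $\Theta_k$ be the orthogonal complement of $\mathcal V_{A_{k-1}}$ in $\mathcal W_{\mathcal A_k}$. A pm $P$ satisfies $\mathcal A_k$ if and only if $\kappa_k=P_{A_k}/P_{A_{k-1}}$ equals $e^{\theta_k}/z_k$, where $\theta_k\in\Theta_k$ and $z_k$ is the normalizing function of $x_{A_{k-1}}$. The parameters $\theta_k$ vary freely, and $\theta_k$ is recovered as the $\Theta_k$-component of $\ln P_{A_k}$. This gives the first assertion.

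The function $\langle Q,\ln P\rangle$ is a sum of strictly concave functions of the individual $\theta_k$. Its maximizer is therefore unique, and it is characterized by the likelihood equations
$$Q_I=(Q_{A_{k-1}}\kappa_k)_I,\qquad I\in\mathcal A_k,\ 1\le k\le m .$$
These equations are preserved by products. □

## 3. Normal vectors and additivity

Let $E_A$ denote the conditional expectation given $x_A$ under the pm $P$ being considered. If $\ln P$ moves in a direction $s$, then $\ln P_A$ moves in the direction $E_As$. For $P\in\mathcal P_{\mathcal L}(X)$ and $\mathcal A\in\mathcal L$ put
$$\mathcal N_P^{\mathcal A}=\{Pf:\ f\in\mathcal V_A,\ (Pf)_I=0\text{ for all }I\in\mathcal A\},\qquad
\mathcal N_P^0=\sum_{\mathcal A\in\mathcal L}\mathcal N_P^{\mathcal A}.$$
These functions have total mass zero. The elements of $\mathcal N_P=\mathbb RP+\mathcal N^0_P$ are called *normal* at $P$.

**Lemma 3.**

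(a) *A function $s$ is orthogonal to $\mathcal N_P^{\mathcal A}$ if and only if $E_As\in\mathcal W_{\mathcal A}$.*

(b) *If $\nu\in\mathcal N_P^{\mathcal A}$, $P'\in\mathcal P_{\mathcal L}(Y)$ and $g$ is any function of $y_A$, then $\nu\otimes P'g\in\mathcal N^{\mathcal A}_{P\otimes P'}$.*

(c) *The pm's for which $P$ is an MLE form a convex set. If $\nu\in\mathcal N^0_P$, this set contains $P+\varepsilon\nu$ for small $|\varepsilon|$.*

*Proof.* The functions $f$ in the definition of $\mathcal N_P^{\mathcal A}$ form the orthogonal complement of $\mathcal W_{\mathcal A}$ in $\mathcal V_A$ with respect to $L^2(P)$. This gives (a). Part (b) follows from the multiplicativity of marginals.

The set in (c) is defined by the inequalities $\langle Q,\ln(P/R)\rangle\ge0$, $R\in\mathcal P_{\mathcal L}(X)$, so it is convex. By convexity it suffices to treat a pm $Q=P+\nu$ with $\nu\in\mathcal N_P^{\mathcal A}$. Such a $Q$ has the same conditional distributions given $x_A$ as $P$, and $\nu$ is orthogonal to $\ln(P_A/R_A)$. Hence
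$$\langle Q,\ln(P/R)\rangle=D(P_A\|R_A)+\sum_{x_A}Q_A(x_A)\,D\big(P(\cdot|x_A)\,\|\,R(\cdot|x_A)\big)\ge0 .\qquad\square$$

For each $J\notin\mathcal L^\diamond$ choose a constraint of $\mathcal L$ that excludes $J$. Let $\lambda_J(P)$ be the $\mathcal U_J$-component of $\ln P_A$, where $A$ is the margin of that constraint. The zero set $\mathcal Z$ of $\lambda=(\lambda_J)$ contains $\mathcal P_{\mathcal L}(X)$.

At $U$, the differential of $\lambda_J$ sends a direction $s$ to its $\mathcal U_J$-component. So $\lambda$ is a submersion at $U$, and near $U$ the set $\mathcal Z$ is an analytic manifold. Its tangent space at $U$ is
$$\bigoplus_{\emptyset\ne L\in\mathcal L^\diamond}\mathcal U_L . \tag{1}$$
The dimension of this space is denoted by $d$.

A pm $P\in\mathcal P_{\mathcal L}(X)$ is a *regular point* if $\lambda$ is a submersion at $P$ and $\mathcal P_{\mathcal L}(X)$ coincides with $\mathcal Z$ near $P$. At such a point let $\mathcal S_P$ be the space of *scores*, that is, derivatives of $\ln P_t$ along curves through $P$ in the family. The system $\mathcal L$ is *regular* if each $\mathcal P_{\mathcal L}(X)$ is a $C^1$ submanifold near $U$.

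**Lemma 4.** *At a regular point, $\mathcal N_P=\mathcal S_P^\perp$. If $\mathcal L$ is regular, then all pm's of $\mathcal P_{\mathcal L}(X)$ near $U$ are regular points, for any choice of the excluding constraints.*

*Proof.* Differentiating the constraints and the total mass shows, by Lemma 3(a), that scores are orthogonal to $\mathcal N_P$. Conversely, let $s\perp\mathcal N_P$. Then $\langle P,s\rangle=0$, and the differential of $\lambda$ vanishes on $s$ by Lemma 3(a). So $s$ is a score.

By Lemma 1(b), a submanifold that agrees with the family near $U$ has all of (1) in its tangent space. It is contained in $\mathcal Z$, so it coincides with $\mathcal Z$ near $U$. □

A regular system is *multiplicative* if, for all state spaces $X,Y$,
$$\mu\in\mathcal N_P,\ \nu\in\mathcal N_{P'}\quad\Longrightarrow\quad\mu\otimes\nu\in\mathcal N_{P\otimes P'} \tag{2}$$
whenever $P\in\mathcal P_{\mathcal L}(X)$ and $P'\in\mathcal P_{\mathcal L}(Y)$ are close enough to the uniform pm's. By Lemma 4, this property is invariant under local equivalence.

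**Lemma 5.** *Let $\mathcal L$ be regular, and let $D_{\mathcal L}(Q\otimes Q)=2D_{\mathcal L}(Q)$ near $U$ on every state space. Then $\mathcal L$ is multiplicative.*

*Proof.* Put $R=P\otimes P'$, and take $\mu\in\mathcal N_P^0$ and $\nu\in\mathcal N^0_{P'}$. By Lemma 3(b), $\mu\otimes P'$ and $P\otimes\nu$ lie in $\mathcal N_R^0$. It remains to show that $\mu\otimes\nu\in\mathcal N_R$.

By Lemma 3(c), for a small $\varepsilon>0$ the pm $R$ is an MLE for
$$Q=R+\varepsilon(\mu\otimes P'+P\otimes\nu).$$
By the assumption, $R\otimes R$ is then an MLE for $Q\otimes Q$ on $XYXY$.

Regroup the four factors, pairing the first $X$ with the second $Y$ and the second $X$ with the first $Y$. The pm $R\otimes R$ keeps its form. The marginal of $Q\otimes Q$ on either new pair is
$$Q'=(P+\varepsilon\mu)\otimes(P'+\varepsilon\nu).$$
Comparing $R\otimes R$ with the pm's $R'\otimes R$, $R'\in\mathcal P_{\mathcal L}(XY)$, in the new grouping shows that $R$ is an MLE for $Q'$. Hence $Q'\perp\mathcal S_R$, that is, $Q'\in\mathcal N_R$. Therefore $\varepsilon^2\mu\otimes\nu=Q'-Q\in\mathcal N_R$. □

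The next two lemmas derive regularity from uniqueness. The first adapts a classical fixed point argument for Chebyshev sets [18]; compare also [1].

**Lemma 6.** *Suppose that every pm on $X$ has a unique MLE. Then $Q\mapsto\widehat Q$ is continuous. If $\widehat Q=P$, then $P$ is the MLE for $Q_t=P+t(Q-P)$ whenever $t\ge0$ and $Q_t$ is positive.*

*Proof.* If $Q_n\to Q$, the pm's $\widehat Q_n$ stay in a compact subset of the open simplex, and their cluster points are MLEs for $Q$. This gives continuity.

By Lemma 3(c), the parameters $t\ge0$ with $\widehat Q_t=P$ form an interval containing $[0,1]$. If the second assertion fails, this interval has a largest element $t$, and $Q_t$ is positive. For small $\delta>0$ the continuous map
$$R\mapsto Q_t+\delta(Q_t-\widehat R)$$
sends a closed ball of pm's around $Q_t$ into itself. By Brouwer's theorem it has a fixed point $R$. Then $Q_t$ lies on the segment between $R$ and $\widehat R$, so $\widehat R=P$ by Lemma 3(c) and uniqueness. Hence $R=Q_{(1+\delta)t}$, which contradicts the choice of $t$. □

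**Lemma 7.** *If MLEs are unique on every state space, then $\mathcal L$ is regular.*

*Proof.* Otherwise, on some $X$ there are pm's $Q_n\in\mathcal Z\setminus\mathcal P_{\mathcal L}(X)$ tending to $U$. Their MLEs lie in $\mathcal Z$ and also tend to $U$. Along a subsequence, the unit vectors $s_n$ in the directions $Q_n-\widehat Q_n$ converge to a unit vector $s$ in the space (1).

Fix a small $t>0$. By Lemma 6, $\widehat Q_n$ is the MLE for $\widehat Q_n+ts_n$, and in the limit $U$ is the MLE for $U+ts$. Differentiating the likelihood along the lines of Lemma 1(b) shows that $s$ is orthogonal to (1), a contradiction. □

## 4. Multiplicativity and the ordering of variables

This section proves the local form of Theorem 2.

**Proposition 1.** *Every multiplicative system is locally equivalent to a recursive one.*

Let $\mathcal L$ be multiplicative and $N\ne\emptyset$. Add to $\mathcal L$ every constraint that, on each state space, is satisfied by all pm's of the family near $U$. There are finitely many constraints, so the enlarged system is locally equivalent to the original one. From now on, $\mathcal L$ denotes the enlarged system.

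A constraint $\mathcal A\in\mathcal L$ *reaches* $L\subseteq N$ if, on some fixed state space $X$, there are $P\in\mathcal P_{\mathcal L}(X)$ arbitrarily close to $U$ and $\nu\in\mathcal N_P^{\mathcal A}$ with $\nu_L\ne0$. An element $v$ of $L\in\mathcal L^\diamond$ is a *head* of $L$ if no constraint of $\mathcal L$ whose margin contains $v$ reaches $L$.

Each argument below involves finitely many pm's on fixed state spaces, and these pm's can be chosen arbitrarily close to uniform. They are taken so close that (2) and the other local statements apply to all their products.

**Lemma 8.** *Every nonempty $L\in\mathcal L^\diamond$ has a head.*

*Proof.* Suppose not. For each $v\in L$ choose a constraint $\mathcal A^v$ whose margin contains $v$, a pm $P^v$, and $\nu^v\in\mathcal N_{P^v}^{\mathcal A^v}$ with $\nu^v_L\neq0$. By Lemma 3(b), $\nu^v\otimes U\chi_v$ is normal at $P^v\otimes U$, where the second factor lives on $S^v$.

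Put $P=\bigotimes_v P^v$ and $\nu=\bigotimes_v\nu^v$. By (2), $\nu\otimes U\chi_L$ is normal at $P\otimes U$. By Lemma 1(b), $\theta\otimes\chi_L$ is a score there for every $\theta\in\mathcal V_L$. Hence
$$\langle\nu,\theta\rangle=\langle\nu\otimes U\chi_L,\ \theta\otimes\chi_L\rangle=0,\qquad\theta\in\mathcal V_L .$$
This contradicts $\nu_L=\bigotimes_v\nu_L^v\ne0$. □

**Lemma 9.** *If $\mathcal A\in\mathcal L$ does not reach $L$, then some $\mathcal A'\in\mathcal L$ with the margin $A\cup L$ has the following properties. It implies $\mathcal A$, it excludes every set excluded by $\mathcal A$, and $\mathcal N_P^{\mathcal A}\subseteq\mathcal N_P^{\mathcal A'}$ for all $P$ satisfying $\mathcal L$.*

*Proof.* By Lemma 3(a), the inclusion $E_A\mathcal V_L\subseteq\mathcal W_{\mathcal A}$ holds for the pm's of the family near $U$, on every state space. The first step is to find a single $I\in\mathcal A$ for which $E_A\mathcal V_L\subseteq\mathcal V_I$ holds in the same sense.

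If there is none, choose for each $I\in\mathcal A$ a pm $P^I$ of the family and $\theta^I\in\mathcal V_L$ with $E_A\theta^I\notin\mathcal V_I$. Choose also a function $\varphi^I$ with $\varphi^I_I=0$ and $\langle\varphi^I,E_A\theta^I\rangle\neq0$. The product $\bigotimes_I\varphi^I$ has zero marginal to every member of $\mathcal A$, so it is orthogonal to $\mathcal W_{\mathcal A}$. It is not orthogonal to $\bigotimes_IE_A\theta^I$, which is the conditional expectation of $\bigotimes_I\theta^I$ under $\bigotimes_IP^I$. This is a contradiction.

Fix such an $I$. Applying the inclusion to functions of $x_{A\cap L}$ on $S^N$ gives $A\cap L\subseteq I$. Applying it to indicators shows that, near $U$, the conditional distribution $\kappa$ of $x_{L\setminus A}$ given $x_A$ depends on $x_A$ only through $x_I$. So
$$\mathcal A'=\mathcal A\cup\{J:J\subseteq I\cup L\}$$
is satisfied near $U$, and hence belongs to $\mathcal L$. The members of $\mathcal A'$ contained in $A$ are exactly those of $\mathcal A$, which gives the assertion on excluded sets.

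Let $P$ satisfy $\mathcal A'$. Summing its factorization over $x_{L\setminus A}$ shows that $P$ satisfies $\mathcal A$ and that $\kappa$ has the property above. If $\nu\in\mathcal N_P^{\mathcal A}$, then $\nu_{I\cup L}=\nu_I\,\kappa=0$. Thus $\nu\in\mathcal N_P^{\mathcal A'}$. □

Draw an arrow $w\to v$ if some $L\in\mathcal L^\diamond$ contains $w$ and has $v$ as a head. A constraint of $\mathcal L$ is *ancestral* if its margin contains $w$ whenever it contains $v$ and $w\to v$.

If $\mathcal A$ is not ancestral, its margin contains a head of some $L\in\mathcal L^\diamond$ with $L\not\subseteq A$. Then $\mathcal A$ does not reach $L$, and Lemma 9 enlarges the margin. Repeating this step, every constraint extends to an ancestral one with the three properties in Lemma 9. In particular, the ancestral constraints define $\mathcal P_{\mathcal L}(X)$, and every $J\notin\mathcal L^\diamond$ is excluded by one of them.

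Let $T$ be a strongly connected component of the arrow graph from which no arrow leaves. It will be the last block. Put
$$C=N\setminus T,\qquad\mathcal T=\{L\in\mathcal L^\diamond:L\cap T\neq\emptyset\},\qquad B=C\cap\bigcup\mathcal T,\qquad\Theta=\bigoplus_{L\in\mathcal T}\mathcal U_L ,$$
and fix $v\in T$. Three facts follow from the construction.

* **(T1)** All heads of a set $L\in\mathcal T$ lie in $T$, because an arrow leads from $L\cap T$ to each of them.
* **(T2)** An ancestral constraint $\mathcal A$ whose margin meets $T$ satisfies $T\cup B\subseteq A$ and $\mathcal T\subseteq\mathcal A$. Indeed, $T\subseteq A$ by strong connectivity. Each $L\in\mathcal T$ has a head in $T$ by Lemma 8 and (T1), so $L\subseteq A$. Since $L$ is not excluded, $L\in\mathcal A$.
* **(T3)** If $J\subseteq L\in\mathcal T$ and $J$ meets $T$, then $J\in\mathcal T$, because by (T2) no ancestral constraint excludes $J$.

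**Lemma 10.** *If $P\in\mathcal P_{\mathcal L}(X)$ is close to $U$, $\nu\in\mathcal N_P$ and $\nu_C=0$, then $\nu_v=0$.*

*Proof.* Define $\lambda$ and $\mathcal Z$ by means of ancestral constraints. Let $\mathcal F$ be the manifold of pm's $P$ with $\ln P\in\mathcal V_C+\Theta$. If $P\in\mathcal F$ and $A\supseteq T\cup B$, then also $\ln P_A\in\mathcal V_C+\Theta$, because $\Theta\subseteq\mathcal V_A$. By (T2), $\lambda_J$ therefore vanishes on $\mathcal F$ for every $J\notin\mathcal L^\diamond$ that meets $T$.

The remaining $\lambda_J$, those with $J\subseteq C$, form a submersion on $\mathcal F$ at $U$. So near $U$ the set $\mathcal F\cap\mathcal Z$ is a manifold of dimension $d$, and hence coincides with $\mathcal Z$.

It follows that $\mathcal S_P\subseteq\mathcal V_C+\Theta$ near $U$. The orthogonal projection of $\mathcal S_P$ to $\Theta$ is onto at $U$ by (1), and thus also nearby. Therefore
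$$\mathcal V_C+\mathcal S_P=\mathcal V_C+\Theta\supseteq\mathcal V_v .$$
The function $\nu$ is orthogonal to the left-hand side. □

The next lemma moves a nonzero marginal through $T$ to the variable $v$.

**Lemma 11.** *Let $L\in\mathcal T$. There is a state space $Y$, with singleton coordinates outside $T$, such that the following holds. If $P\in\mathcal P_{\mathcal L}(X)$, $g\in\mathcal V_C$ and $(Pg)_L\ne0$, then there are $P'\in\mathcal P_{\mathcal L}(XY)$ arbitrarily close to $P\otimes U$ with $P'_C=P_C$ and $(P'g)_v\ne0$.*

*Proof.* Fix $t\in L\cap T$ and a directed path from $t$ to $v$. Choose $\theta\in\mathcal V_L$ with $\langle Pg,\theta\rangle\neq0$, and for small $\varepsilon\ne0$ put
$$P'=(P\otimes U)\cdot(1+\varepsilon\,\theta\otimes\chi_t)\qquad\text{on }XS^t .$$
Then $P'_C=P_C$, so $P'$ satisfies the ancestral constraints with margins in $C$. It satisfies the other ancestral constraints too, since they contain $L$ by (T2). Moreover $\langle P'g,\chi_t\rangle=\varepsilon\langle Pg,\theta\rangle\ne0$, so $(P'g)_t\neq0$.

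If $t\to t'$ is the next arrow of the path, some $L'\in\mathcal T$ contains both $t$ and $t'$, and $(P'g)_{L'}\neq0$. Repeat the construction with $P',L',t'$ in place of $P,L,t$, until $v$ is reached. □

**Lemma 12.** *Every ancestral constraint whose margin meets $T$ has $B$ as a member.*

*Proof.* Suppose that $\mathcal A$ is such a constraint and $B\notin\mathcal A$. In particular, $B\ne\emptyset$. The aim is to construct a normal vector that violates Lemma 10.

Let $w\in B$, and choose $L\in\mathcal T$ containing $w$. By (T1), $w$ is not a head of $L$. So some constraint $\mathcal A^w$ with $w$ in its margin reaches $L$, and by Lemma 9 it can be taken ancestral. A constraint does not reach its own members, so by (T2) the margin of $\mathcal A^w$ lies in $C$. Lemma 11 preserves the marginal to $C$. It therefore provides a pm $P^w$ near uniform and
$$\mu^w\in\mathcal N_{P^w}^{\mathcal A^w}\quad\text{with}\quad\mu^w_v\ne0 .$$

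Apply Lemma 11 again, now to the uniform pm on $S^w$ and $g=\chi_w$. This gives a pm $R^w$ of the family, near uniform, such that $R^w_C$ is uniform and $(R^w\chi_w)_v\ne0$. Since $w$ is in the margin of $\mathcal A^w$, Lemma 3(b) shows that $\mu^w\otimes R^w\chi_w$ is normal at $P^w\otimes R^w$.

Let $P$, $\mu$ and $R$ be the products of $P^w$, $\mu^w$ and $R^w$ over $w\in B$. By (2),
$$\mu\in\mathcal N_P,\qquad\mu\otimes R\chi_B\in\mathcal N_{P\otimes R}.\tag{3}$$
Also, $\mu_v\neq0$, $(R\chi_B)_v\ne0$, and $R_C$ is uniform.

The state space of $R$ has singleton coordinates outside $T\cup B$, and $T\cup B\subseteq A$. So on this state space $U\chi_B=Rf$ with $f\in\mathcal V_A$. No $I\in\mathcal A$ contains $B$, whence $(U\chi_B)_I=0$ for all $I\in\mathcal A$. Thus $U\chi_B\in\mathcal N_R^{\mathcal A}$. By (2) and (3),
$$\nu=\mu\otimes(R\chi_B-U\chi_B)$$
is normal at $P\otimes R$. Since $R_C=U_C$ and $B\subseteq C$, its marginal $\nu_C$ vanishes. Since $(U\chi_B)_v=0$,
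$$\nu_v=\mu_v\otimes(R\chi_B)_v\neq0 .$$
This contradicts Lemma 10. □

*Proof of Proposition 1.* Use induction on $|N|$, the case $N=\emptyset$ being trivial. Let $\mathcal L_C$ be the system on $C$ obtained by keeping, in each constraint, only the members contained in $C$. Its families are those of $\mathcal L$ on the state spaces with singleton coordinates in $T$. So $\mathcal L_C$ is multiplicative, and by induction it is locally equivalent to a recursive system on $C$.

Add to that recursive system the family $\mathcal T\cup\{J:J\subseteq C\}$. By (T3) this is a constraint, and its margin is $N$. The result is a recursive system $\mathcal K$ on $N$.

A pm $P\in\mathcal P_{\mathcal K}(X)$ near $U$ has the form $P_Ce^\theta/z$, where $P_C$ satisfies $\mathcal L_C$, $\theta\in\Theta$, and $z=\sum_{x_T}e^\theta$ is a function of $x_B$. It satisfies the ancestral constraints with margins in $C$. For any other ancestral constraint, (T2) gives
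$$P_A=P_{A\cap C}\,e^{\theta}/z .$$
The logarithms of the three factors lie in $\mathcal W_{\mathcal A}$, by the definition of $\mathcal L_C$, by (T2) and by Lemma 12, respectively. Thus $\mathcal P_{\mathcal K}(X)\subseteq\mathcal P_{\mathcal L}(X)$ near $U$.

The family $\mathcal L^\diamond$ is the disjoint union of $\mathcal L_C^\diamond$ and $\mathcal T$. So both manifolds have dimension $d$, and they coincide near $U$. □

## 5. From local to global equivalence

*Proof of Theorem 2.* By Lemma 2, recursive systems satisfy (ii) and (iii) and have additive divergence.

Conversely, assume (ii) or (iii). The system $\mathcal L$ is regular, by Lemma 7 in the first case and by assumption in the second. It is multiplicative by Lemma 5. By Proposition 1 it is locally equivalent to a recursive system $\mathcal K$.

Fix $X$ and write $\mathcal M=\mathcal P_{\mathcal K}(X)$. This is a connected analytic manifold of dimension $d$. The analytic equations of $\mathcal L$ hold on a nonempty open part of it, hence on all of it. Thus $\mathcal M\subseteq\mathcal P_{\mathcal L}(X)$.

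Under (iii), $\mathcal P_{\mathcal L}(X)$ is a connected manifold of dimension $d$. The subset $\mathcal M$ is open and closed in it, so the two are equal.

Assume (ii). The analytic map $\lambda$ is a submersion at $U$, hence at all points of a dense subset of $\mathcal M$. Near such a point, $\mathcal Z$ is a manifold of dimension $d$, and $\mathcal M\subseteq\mathcal P_{\mathcal L}(X)\subseteq\mathcal Z$. The three sets therefore coincide there, and the point is regular.

Let $Q$ be any pm and $P$ its MLE within $\mathcal M$. Then $Q$ is orthogonal to the scores of $\mathcal M$ at $P$. Choose regular points $P_n\in\mathcal M$ tending to $P$. The score spaces of $\mathcal M$ vary continuously, so there are pm's $Q_n\to Q$ with $Q_n\perp\mathcal S_{P_n}$. By Lemma 4 and a comparison of total masses, $Q_n-P_n\in\mathcal N^0_{P_n}$.

Lemmas 3(c) and 6 now show that $P_n$ is the MLE for $Q_n$ within $\mathcal P_{\mathcal L}(X)$. By continuity, $\widehat Q=P\in\mathcal M$. Every member of $\mathcal P_{\mathcal L}(X)$ is its own MLE, so $\mathcal P_{\mathcal L}(X)=\mathcal M$. □

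*Proof of Theorem 1.* Given a chain $A_0\subset\dots\subset A_m$ and a graph $G$ on $N$, let $G_k$ be the undirected graph induced on $A_k$, with all edges inside $A_{k-1}$ added. By the Hammersley–Clifford theorem [13, Corollary 1], the system of the chain graph is equivalent to the recursive system whose $k$-th constraint is the family of complete sets of $G_k$. Hence (i) implies the other assertions, by Theorem 2.

Conversely, assume (ii) or (iii). By Theorem 2, the system $\mathcal L$ of *CI*-constraints is equivalent to a recursive system $\{\mathcal A_1,\dots,\mathcal A_m\}$. Equivalent systems exclude the same sets. So a set $L\subseteq A_k$ not contained in $A_{k-1}$ belongs to $\mathcal L^\diamond$ if and only if $L\in\mathcal A_k$.

Let the edges of $G$ be the pairs in $\mathcal L^\diamond$. Every member of $\mathcal A_k$ is then complete in $G_k$. It remains to show that every complete set of $G_k$ is in $\mathcal A_k$.

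Suppose that $L$ is complete in $G_k$ and $L\notin\mathcal A_k$. Then $L$ contains some $t\notin A_{k-1}$, and $L$ is excluded by some $(ij|K)\in\mathcal L$. This means that $\{i,j\}\subseteq L\subseteq\{i,j\}\cup K$. The pair $\{i,j\}$ is excluded as well, so it is not an edge of $G$. By completeness, $i,j\in A_{k-1}$. Consequently $t\in K$, and both $\{i,t\}$ and $\{j,t\}$ belong to $\mathcal A_k$.

On $S^{\{i,j,t\}}$ consider the pm
$$P(x)=\frac{\exp\big(x_t(x_i+x_j)\big)}{8\cosh(x_i+x_j)} .$$
Its marginal to $A_{k-1}$ is uniform, and it satisfies the recursive system. It violates $(ij|K)$, because $\cosh(x_i+x_j)$ is not a product of a function of $x_i$ and a function of $x_j$. This contradicts the equivalence of the two systems. □

## 6. Discussion and remarks

### 6.1. Earlier work

The closest result is the theorem of Matúš [13]. The family $\mathcal L^\diamond$, the lines through $U$ in Lemma 1(b) and the tangent space (1) come from [13, Section 3], where they are established for *CI*-constraints. Log-convexity lets that tangent space determine the whole family. Here it does not. The undirected path $1-2-3-4$ and the chain graph $1\to2-3\leftarrow4$ have the same $\mathcal L^\diamond$ and different families. This is why Section 4 works with normal vectors at nonuniform pm's.

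Constraints on log-linear parameters of marginals were studied systematically by Bergsma and Rudas [2]. Sufficient conditions for smoothness are given in [2, 7, 14]. Drton [6] compared four interpretations of chain graphs and showed that two of them admit singular models. Combinatorial characterizations of graphical independence structures are also known. That of Sadeghi [15] includes a preorder of the variables among its axioms, whereas here the order is constructed from a property of the likelihood.

Consistency under independent products is a classical axiom for selecting an inference rule [3, 16]. In Theorems 1 and 2 the rule is fixed and the axiom selects the models. Additivity of minimized divergences is used for product and Markov families in [17], and it fails for the relative entropy of entanglement [19]. Reverse information projections to log-convex sets are treated in [4]. Lemma 2 is elementary. Its converse, which is the content of the theorems, appears to be new.

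### 6.2. Examples

Uniqueness of the MLE alone does not suffice. Take $\mathcal L=\{(12|\emptyset),(13|\emptyset)\}$ on three variables. The marginal $P_1$ and the conditional distribution given $x_1$ vary independently over convex sets. The log-likelihood is strictly concave in them, so MLEs are unique.

Allow zeros for a moment, and let $a,b,e$ be independent and uniform on $\mathbb Z_n$. Let $Q$ and $R$ be the laws of $(a,a,*)$ and $(b,*,b)$, where $*$ is the only state of its coordinate. Each has divergence $\ln n$ from the pm's satisfying the two independences. Their product is the law of $((a,b),a,b)$. The law of $((a,b),a+e,b+e)$ satisfies both independences, and the divergence of $Q\otimes R$ from it is only $\ln n$. Mixing the three laws with a small multiple of $U$ gives positive examples of nonadditivity.

Applied at $U$, the implication (2) shows that the sets outside $\mathcal L^\diamond$ must be closed under unions. This is a quick necessary test, but it is not sufficient. On five variables, take $(14|\emptyset)$, $(25|\emptyset)$, and the independence of $\{1,4\}$ from $\{2,5\}$ given $3$. The excluded sets are closed under unions. No set is excluded by two of these three constraints, so the family equals $\mathcal Z$ and the system is regular. In an equivalent recursive system, the variable $3$ would have to lie in a later block than the other four. The pm in the proof of Theorem 1, with $(i,j,t)=(1,2,3)$, would then belong to the family, but it violates the third constraint.

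### 6.3. Polynomial parametrizations

Connectedness in (iii) can be replaced by the assumption that each family is the image of an open subset of a Euclidean space under a polynomial map. Indeed, the constraints of the recursive system $\mathcal K$ amount to binomial equations in marginal probabilities. They hold for a nonempty open set of parameters, hence for all parameters.

The Markov models of acyclic directed mixed graphs are smooth and have such parametrizations. This is shown in [8] for binary variables, and the extension to finite state spaces is noted there. Such a model therefore has additive divergence only if it is also a chain graph model in the sense of Section 1.

### 6.4. Scope

The hypotheses of Theorems 1 and 2 concern all state spaces, whereas the theorem of [13] holds on each state space separately. It is not proved here that additivity alone, with neither smoothness nor uniqueness, forces a recursive system. That question remains open.

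Condition (iii) has no direct Gaussian counterpart. Consider centred Gaussian *CI*-models on vector-valued variables that are smooth at the identity covariance. For data near the identity the MLE is unique. The fit to two independent copies is then invariant under a sign change of the second copy, and so it is block diagonal. Local additivity thus holds automatically, also for models such as $\{(12|\emptyset),(34|\emptyset)\}$ that come from no chain graph.
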